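\documentclass[9pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[table]{xcolor}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}
\title{The Limits of Aligning Total and Discounted Returns by Terminal State Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reinforcement learning (RL) agents are judged by total return but trained on discounted return. Yin \textit{et al.} proposed to reconcile the two by tuning the terminal state value. They found half-lines of suitable values in three special cases, one of them a deterministic environment with constant reward. We determine how far such results can be extended. In stochastic environments, changing the reward of a \emph{single transition} already makes the terminal state value universal: the set of suitable values can be the positive set of any ReLU circuit, with a number of states linear in the size of the circuit. This leads to an exact description of the sets that can occur in acyclic environments, and to a complete classification of the tuning problem there. For every rational discount factor, deciding whether a suitable value exists is NP-complete as soon as two reward values are allowed, or one nonzero reward value and two separately tuned terminal states. All remaining cases, and all deterministic instances, are solvable in polynomial time. Finally, we quantify the role of precision. The best margin for learning error that $k$ terminal state values can provide is computable to accuracy $\eta$ in time $\eta^{-k/2}$ times a polynomial, and the exponent is optimal under the Strong Exponential Time Hypothesis.
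\end{abstract}

\section{Introduction}

In episodic applications of reinforcement learning (RL), such as games and robot control, the task is modeled as a Markov Decision Process (MDP) and a policy is scored by its total return. Most algorithms optimize the discounted return instead, because its Bellman operator is a contraction. The two objectives can select very different policies. Yin \textit{et al.}~\cite{yin} call this the \textbf{objective misalignment problem}. Their suboptimality bound contains a term proportional to $(1-\gamma)L_{\max}$ that training cannot reduce, where $\gamma$ is the discount factor and $L_{\max}$ is the maximum trajectory length.

Their first remedy is to treat the value of the terminal state as a hyper-parameter, and they support it with three results. Suppose first that termination is both possible and avoidable. Then a low enough value aligns the objectives when rewards are positive \cite[Theorem 2]{yin}, and a high enough value excludes the worst policy when rewards are negative \cite[Theorem 3]{yin}. In a deterministic MDP with constant reward $r_C\ne0$, every value on the correct side of $r_C/(1-\gamma)$ aligns the objectives \cite[Theorem 4]{yin}.

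Each of these ranges is an explicit half-line. Example~\ref{ex:window} and Table~\ref{tab:window} show that other shapes occur.

\begin{example}[a bounded range]
\label{ex:window}
Let $\gamma=1/2$. Three actions at the start state lead along three disjoint paths to a terminal state of value $v$. The rewards on the paths are $(4)$, $(0,6)$ and $(0,0,4)$.
\end{example}

\begin{table}[htb]
\centering
\begin{tabular}{||c|c c|c||}
\hline
Rewards & Discounted return & Total return & Selected when\\
\hline\hline
$(4)$ & $4+v/2$ & $4$ & $v>-4$\\
\hline
\rowcolor{yellow}
$(0,6)$ & $3+v/4$ & $6$ & $-16<v<-4$\\
\hline
$(0,0,4)$ & $1+v/8$ & $4$ & $v<-16$\\
\hline
\end{tabular}
\caption{The best path (in yellow) is selected only on a bounded interval. The default $v=0$ and all extreme values select a worst path.}
\label{tab:window}
\end{table}

One might still hope for a general rule that finds a suitable value whenever one exists. There is only one number to choose, both objectives use the same rewards, and either objective alone can be optimized in polynomial time. We show that no efficient rule exists unless $\mathrm{P}=\mathrm{NP}$. \textbf{An MDP whose reward is constant except on one transition can read the digits of its terminal state value and evaluate a Boolean formula on them.} The outcome decides whether the agent obtains the best or the worst total return.

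The construction rests on the one respect in which the objectives differ. Delaying a choice between two states by one step multiplies the difference of their discounted values by $\gamma$, and leaves the difference of their total returns unchanged. By randomizing between the delayed and the undelayed choice, we can cancel either difference and keep the other. This gives a computation that only the discounted return can see, and a prize that only the total return can see.

\textbf{Contributions:} We prove three groups of results.

(1) \textbf{Universality of Terminal State Values.}
Every ReLU circuit is realized, up to a positive factor, as the advantage of the correct action as a function of the terminal state values (Theorem~\ref{thm:universal}). From this we obtain an exact description of the possible sets of aligning values (Theorem~\ref{thm:sets}).

(2) \textbf{Classification of the Alignment Problem.}
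For every set of allowed rewards and every number of terminal states, we determine whether the existence of aligning values is in P or NP-complete (Theorem~\ref{thm:dichotomy}). Either hypothesis of \cite[Theorem 4]{yin}, determinism or constant reward, keeps the problem easy for one terminal state. Without both it is NP-complete. Under the hypotheses of \cite[Theorem 3]{yin}, it is NP-hard even to distinguish optimal performance from total return $-\infty$ (Theorem~\ref{thm:cyclic}).

(3) \textbf{The Cost of Tuning with a Margin.}
The hard instances involve very small differences in discounted value. We show how the difficulty depends on the size of these differences, with matching exponents in the upper and the conditional lower bound (Theorems~\ref{thm:alg} and~\ref{thm:seth}).

\section{Background}

\subsection{Related works}

Alignment is always possible if enough of the problem may be changed. In a finite episodic MDP it suffices to take $\gamma$ close to one~\cite{blackwell}. Tessler and Mannor~\cite{tessler} showed that, for any $\gamma$, some surrogate reward induces a policy of maximal total return. Abel \textit{et al.}~\cite{abel} find rewards that realize a prescribed set of policies by linear programming. We study the much narrower intervention of~\cite{yin}, whose complexity has not, to our knowledge, been determined.

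Reward design under a budget is NP-hard, as shown by Zhang and Parkes~\cite{zhangparkes} and Ben-Porat \textit{et al.}~\cite{benporat}. In those problems the designer and the agent have unrelated reward functions, and the number of free parameters grows with the MDP. Hardness with one parameter is known in other models. D\"utting \textit{et al.}~\cite{dutting} proved it for contracts with an agent who faces a combinatorial problem. Closest to our work, Sugishita and Carvalho~\cite{sugishita} proved that bilevel linear programming and bilevel pricing are NP-complete with a single upper-level variable. Their reductions are free to choose the follower's polytope and both objectives. Here the follower must be an MDP with a fixed discount factor, both objectives must come from one almost constant reward, and the parameter may enter only at termination.

Several ingredients of our proofs are borrowed. Reading a truth assignment from the digits of one real parameter is the idea of~\cite{sugishita}, and we extract the digits with iterated sawtooth maps as in~\cite{telgarsky}. Long sequences of optimal solutions in one-parameter problems go back to Murty~\cite{murty} and, for MDPs, appear in Etessami \textit{et al.}~\cite{etessami}. Writing a ReLU network as a difference of convex functions is standard~\cite{tropical}, and Balaji \textit{et al.}~\cite{balaji} simulated arithmetic programs by value iteration. Our algorithm applies the method of Vavasis~\cite{vavasis} for quadratic programs with few negative eigenvalues. The step that connects these tools to objective misalignment is Lemma~\ref{lem:separate}.

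\subsection{Preliminaries}

We follow the notation of~\cite{yin}. An MDP has a \textbf{state set} $S$, a \textbf{terminal state set} $\partial S=\{\bot_1,\dots,\bot_k\}$, transition probabilities $P(s'|s,a)$, rewards $r(s,a,s')$, and a \textbf{start state} $s_0\in S^\circ=S\setminus\partial S$. The \textbf{discount factor} $\gamma\in(0,1)$ is rational and fixed throughout. The \textbf{terminal state values} form a vector $v\in\R^k$. The common terminal value of~\cite{yin} is the case $k=1$, since terminal states of equal value can be merged. We write $[x]_+=\max\{x,0\}$.

A trajectory $\tau$ with rewards $r_0,\dots,r_{L-1}$ that ends in $\bot_i$ has \textbf{total return} and \textbf{discounted return}
\[
R(\tau)=\sum_{t=0}^{L-1}r_t,\qquad
G(\tau)=\sum_{t=0}^{L-1}\gamma^t r_t+\gamma^L v_i .
\]
For an infinite trajectory the terminal term is omitted. Policies may be randomized and history dependent. The expectations of $R$ and $G$ under a policy $\pi$ started at $s$ are $V^\pi(s)$ and $V^\pi_\gamma(s;v)$. Their maxima over $\pi$ are $V^*(s)$ and $V_\gamma^*(s;v)$. The discounted state-action values are $Q^\pi_\gamma$ and $Q^*_\gamma$.

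A policy is \textbf{$v$-optimal} if it maximizes $V_\gamma^\pi(s_0;v)$. The \textbf{alignment set} of the MDP is
\[
\Omega=\{v:\ V^\pi(s_0)=V^*(s_0)\text{ for every $v$-optimal }\pi\}.
\]
An action $a$ is \textbf{greedy} at $s$ if $Q_\gamma^*(s,a;v)=V_\gamma^*(s;v)$. A policy is $v$-optimal exactly when, started at $s_0$, it almost surely takes only greedy actions~\cite{puterman}.

Except in Theorem~\ref{thm:cyclic}, we work under the following assumption.

\begin{assumption}[finite acyclic environment]
\label{as:acyclic}
The state and action sets are finite, all probabilities and rewards are rational, and no trajectory visits a non-terminal state twice. In particular, $L_{\max}<|S|$.
\end{assumption}

\begin{remark}
Adding a bonus $c$ to every reward during training changes $G$ by $c(1-\gamma^L)/(1-\gamma)$. Up to a constant, this is the effect of the terminal state value $-c/(1-\gamma)$. Our results for $k=1$ therefore also apply to tuning an alive bonus or a step penalty.
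\end{remark}

\section{Analysis of the Alignment Set}
\label{sec:universal}

Fix a rational \textbf{common reward} $r_C\neq0$ and a rational \textbf{exceptional reward} $r_E\ne r_C$, which may be arbitrarily close to $r_C$. We measure terminal state values from the threshold of \cite[Theorem 4]{yin}, by putting
\[
u_i=v_i-\frac{r_C}{1-\gamma}.
\]
We build MDPs backwards from the terminal states. Every transition has reward $r_C$ unless stated otherwise. For each $i$, we begin with a state $o_i$ that moves to $\bot_i$ and a state $o_i'$ that moves to $o_i$. Their values are
\begin{equation}
\label{eq:base}
\begin{aligned}
V^*_\gamma(o_i;v)&=\frac{r_C}{1-\gamma}+\gamma u_i,\\
V^*_\gamma(o_i';v)&=\frac{r_C}{1-\gamma}+\gamma^2 u_i .
\end{aligned}
\end{equation}

Call a non-terminal state $s$ \textbf{rigid} if $V^\pi(s)$ does not depend on $\pi$. A \textbf{pair} consists of two rigid states $(s^+,s^-)$. Its \textbf{type} is $(\Delta,\psi)$, where
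\[
\begin{aligned}
\Delta&=V^*(s^+)-V^*(s^-),\\
\psi(v)&=V_\gamma^*(s^+;v)-V_\gamma^*(s^-;v).
\end{aligned}
\]
Thus $\Delta$ is a number and $\psi$ is a function on $\R^k$. We need two lemmas. The first gives two operations on pairs, and the second uses one of them to separate the two components of a type.

\begin{lemma}[operations on pairs]
\label{lem:ops}
Each of the following pairs can be obtained by adding two states with at most two actions each.

(1) \emph{Mixing.} Given pairs of types $(\Delta_j,\psi_j)$ and rationals $\theta_j$ with $\sum_j|\theta_j|\le1$, a pair of type
\[
\Big(\sum_j\theta_j\Delta_j,\ \gamma\sum_j\theta_j\psi_j\Big).
\]

(2) \emph{Rectifying.} Given a pair of type $(0,\psi)$, a pair of type $(0,\gamma[\psi]_+)$.
\end{lemma}

\begin{proof}
(1) Swapping the states of a pair negates its type, so we may assume $\theta_j\ge0$. The new states $t^+$ and $t^-$ have one action each. With probability $\theta_j$, the state $t^+$ moves to $s_j^+$ and the state $t^-$ moves to $s_j^-$. With the remaining probability both move to $o_1$. All successors are rigid, so $t^+$ and $t^-$ are rigid. The immediate reward and the contribution of $o_1$ cancel in both differences, which gives the stated type.

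(2) Give $t^+$ two actions, leading to $s^+$ and to $s^-$. Give $t^-$ one action, leading to $s^-$. Since $s^+$ and $s^-$ are rigid with equal total returns, the same holds for $t^+$ and $t^-$. The difference of their discounted values is
\[
\gamma\max\{V_\gamma^*(s^+;v),V_\gamma^*(s^-;v)\}-\gamma V_\gamma^*(s^-;v),
\]
which equals $\gamma[\psi(v)]_+$.
\end{proof}

\begin{lemma}[separating the two objectives]
\label{lem:separate}
Let $\kappa=\gamma(1-\gamma)/2$. From a pair of type $(\Delta,\psi)$, two mixing operations give a pair of type $(0,\kappa\psi)$. Two mixing operations also give a pair of type $((1-\gamma)\Delta/2,\,0)$.
\end{lemma}

\begin{proof}
Mixing the pair alone, with coefficient $1$, gives a delayed pair of type $(\Delta,\gamma\psi)$. Now mix the original pair and the delayed pair. The coefficients $(1/2,-1/2)$ give the first type. The coefficients $(-\gamma/2,1/2)$ give the second.
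\end{proof}

A \textbf{ReLU circuit} has inputs $u_1,\dots,u_k$ and $1$, followed by a sequence of gates, the last of which is the output. A gate is either a rectifier $g=[g']_+$ or a combination $g=\sum_jc_jg_j$ with nonzero integer coefficients. Its arguments are inputs or earlier gates, and may repeat. The \textbf{depth} $D_g$ is $0$ for an input, and otherwise exceeds the largest depth of an argument by one. The \textbf{weight} $W_g$ is $1$ for an input, $W_{g'}$ for a rectifier, and $\sum_j|c_j|W_{g_j}$ for a combination. The depth and weight of the circuit are those of its output. A circuit is \textbf{homogeneous} if it does not use the input $1$.

\begin{theorem}[universality]
\label{thm:universal}
Let $\alpha=\gamma\kappa\min\{2\kappa,|r_E-r_C|\}$. Let $f$ be a ReLU circuit with $N$ gates, depth $D$ and weight $W$, and let $H\ge1$ be an integer. In time polynomial in $k$, $H$ and the encoding length of $f$, one can construct an acyclic MDP with the following properties.

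(1) It has $O(N+k+H)$ states, at most two actions per state, and $L_{\max}\le\max\{D,H\}+6$. At most one transition has reward $r_E$, and all others have reward $r_C$. If $f$ is homogeneous, all rewards are $r_C$.

(2) The start state has two actions $a_1,a_2$, all other non-terminal states are rigid, and every policy satisfies
\[
V^*(s_0)-V^\pi(s_0)=\Lambda\,\pi(a_2|s_0),\quad
\Lambda=\tfrac14(1-\gamma)|r_C|H .
\]

(3) For every $v\in\R^k$,
\begin{equation}
\label{eq:adv}
Q_\gamma^*(s_0,a_1;v)-Q_\gamma^*(s_0,a_2;v)=\frac{\alpha\gamma^{D+1}}{2W}\,f(u).
\end{equation}
Consequently $\Omega=\{v:f(u)>0\}$. Where $f(u)<0$, every $v$-optimal policy minimizes the total return.
\end{theorem}

\begin{proof}
We first construct, for every input or gate $g$, a pair of type
\begin{equation}
\label{eq:inv}
\big(0,\ \alpha\gamma^{D_g}g(u)/W_g\big)
\end{equation}
from which every trajectory has length at most $D_g+5$.

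\emph{Inputs.} By \eqref{eq:base}, the pair $(o_i,o_i')$ has $\psi=2\kappa u_i$. Lemma~\ref{lem:separate} turns it into a pair of type $(0,2\kappa^2u_i)$. Mixing this pair alone with coefficient $\alpha/(2\gamma\kappa^2)\le1$ gives the type $(0,\alpha u_i)$.

If $f$ uses the input $1$, add a state $s_E$ that moves to $o_1$ with reward $r_E$. This is the only exceptional transition. The pair $(s_E,o_1')$ has $\psi=r_E-r_C$, so Lemma~\ref{lem:separate} gives the type $(0,\kappa(r_E-r_C))$. Mixing with coefficient $\alpha/(\gamma\kappa(r_E-r_C))\in[-1,1]$ gives the type $(0,\alpha)$. Trajectories from these input pairs have length at most $2+2+1=5$.

\emph{Gates.} For a rectifier, apply Lemma~\ref{lem:ops}(2) to the pair of its argument. For $g=\sum_jc_jg_j$, mix the pairs of the arguments with coefficients
\[
\theta_j=\gamma^{D_g-1-D_{g_j}}\,\frac{c_jW_{g_j}}{W_g}.
\]
The exponents are nonnegative, so $\sum_j|\theta_j|\le1$. In both cases Lemma~\ref{lem:ops} gives \eqref{eq:inv}, with two new states and one more step.

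\emph{The prize.} Add a path of $H$ states that leads to $o_1$. Its first state and $o_1$, in the appropriate order, form a pair with $\Delta=|r_C|H$. Lemma~\ref{lem:separate} turns it into a pair of type $(2\Lambda,0)$, with trajectories of length at most $H+3$.

\emph{The start state.} Mix the output pair and the prize pair with coefficients $(1/2,1/2)$. Instead of creating the states $t^+$ and $t^-$, use their transition distributions as the actions $a_1$ and $a_2$ of a single state $s_0$. By the calculation in Lemma~\ref{lem:ops}, the total returns of the two actions differ by $\Lambda$, whatever is done later, and their optimal discounted values differ by \eqref{eq:adv}. This proves (2) and (3).

The counts in (1) follow from the construction. Each $W_g$ is at most the product of $\sum_j|c_j|$ over all combination gates, so all probabilities have polynomial bit length.

Finally, if $f(u)>0$, every $v$-optimal policy takes $a_1$. If $f(u)=0$, some $v$-optimal policy takes $a_2$. If $f(u)<0$, all of them do. The last two claims now follow from (2).
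\end{proof}

The total return depends on the policy only at $s_0$. Hence the alignment set of these MDPs is unchanged if one asks for optimality from every state, as in~\cite{yin}, or allows only stationary policies.

We can now say exactly what replaces the half-lines of~\cite{yin}. A \textbf{cell} is a subset of $\R^k$ defined by finitely many strict affine inequalities with rational coefficients. It is \textbf{conic} if these inequalities have no constant term when written in the variables $u$.

\begin{theorem}[possible alignment sets]
\label{thm:sets}
Under Assumption~\ref{as:acyclic}, the following statements hold.

(1) A set is the alignment set of some MDP if and only if it is a finite union of cells. Every such set occurs with reward $r_C$ on all but at most one transition.

(2) A set is the alignment set of some MDP with constant reward $r_C$ if and only if it is a finite union of conic cells.
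\end{theorem}

\begin{proof}
We begin with necessity. There are finitely many deterministic history-dependent policies. Every policy is a mixture of them, since its action after each history can be drawn in advance. A mixture is optimal for either objective exactly when all its components of positive probability are. Call a deterministic policy $\pi'$ bad if $V^{\pi'}(s_0)<V^*(s_0)$. Then $v\in\Omega$ if and only if no bad policy is $v$-optimal, that is,
\[
\Omega=\bigcup_{\pi\text{ deterministic}}\ \bigcap_{\pi'\text{ bad}}
\{v:V_\gamma^\pi(s_0;v)>V_\gamma^{\pi'}(s_0;v)\}.
\]
Each value here is a rational affine function of $v$, so $\Omega$ is a finite union of cells. With constant reward, $G(\tau)=r_C/(1-\gamma)+\gamma^Lu_i$. The constant cancels in every inequality, so the cells are conic.

For sufficiency, the set $\R^k$ is realized by an MDP without choices, and the empty set by Theorem~\ref{thm:universal} with $f=u_1-u_1$. After clearing denominators, any other finite union of cells has the form $\{\max_j\min_l g_{jl}(u)>0\}$, with integer affine functions $g_{jl}$. The identities $\max\{x,y\}=y+[x-y]_+$ and $\min\{x,y\}=x-[x-y]_+$ express $\max_j\min_lg_{jl}$ as a ReLU circuit. It is homogeneous if the cells are conic. Theorem~\ref{thm:universal} completes the proof.
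\end{proof}

For $k=1$, part (2) says that with constant reward only the sign of $v-r_C/(1-\gamma)$ matters. The threshold of \cite[Theorem 4]{yin} thus remains the only possible one under stochastic transitions. Part (1) says that \textbf{after one reward is changed, any finite union of open rational intervals can be the set of suitable values.}

\section{Alignment Complexity Analysis}
\label{sec:complexity}

A small circuit can have a very complicated positive set. The next lemma encodes a Boolean formula in this way. It also records the weight of the circuit, which is needed in Section~\ref{sec:algorithm}.

\begin{lemma}[reading an assignment from the inputs]
\label{lem:sat}
Let $\varphi$ be a CNF formula with $c\ge1$ clauses and $n=kdb$ variables, where $k,d,b$ are positive integers, and let $m=2^b$. In time polynomial in $m+n+c$, one can construct a ReLU circuit $f$ on $\R^k$ with $O(kdm+c)$ gates, depth at most $3d+2$, and weight
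\[
W\le 5ckd\cdot24^d\cdot4^{n/k},
\]
such that:

(1) if $\varphi$ is satisfiable, then $f(u)=1$ for some $u\in(0,1)^k$;

(2) otherwise, $f(u)\le-1$ for all $u\in\R^k$.
\end{lemma}

\begin{proof}
For a digit $e\in\{0,\dots,m-1\}$ and $x\in\R$, put $t=3mx-3e$ and define
\[
\begin{aligned}
B_e(x)&=[t]_+-[t-1]_+-[t-2]_++[t-3]_+,\\
Z_e(x)&=[t-1]_+-2[t-2]_++[t-3]_+ .
\end{aligned}
\]
Both functions are nonnegative and vanish unless $0<t<3$. In particular, for each $x$ at most one $B_e(x)$ is positive. On the interval $I_e=\{x:1\le t\le2\}\subset(0,1)$ we have $B_e=1$ and $Z_e=t-1$. Hence $Z=\sum_eZ_e$ maps every $I_e$ onto $[0,1]$.

Split the variables into $kd$ blocks of size $b$, indexed by $(i,j)$ with $1\le i\le k$ and $1\le j\le d$. Identify the assignments to a block with the $m$ digits. For a clause $C$, let $E_{C,i,j}$ be the set of digits for block $(i,j)$ that make some literal of $C$ true. Define
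\[
x_{i,1}=u_i,\qquad x_{i,j+1}=Z(x_{i,j}),
\]
\[
\Sigma_C=\sum_{i,j}\ \sum_{e\in E_{C,i,j}}B_e(x_{i,j}),
\]
and
\begin{equation}
\label{eq:f}
f(u)=1-2\sum_C\,[1-\Sigma_C]_+ .
\end{equation}

For (1), let the digits $e_{i,j}$ form a satisfying assignment. Choose any $x_{i,d}\in I_{e_{i,d}}$. For $j=d-1,\dots,1$, choose $x_{i,j}\in I_{e_{i,j}}$ with $Z(x_{i,j})=x_{i,j+1}$, and set $u_i=x_{i,1}$. Then every $\Sigma_C$ is at least $1$, so $f(u)=1$.

For (2), fix any $u$. Let $e_{i,j}$ be the digit $e$ with $B_e(x_{i,j})>0$, or $0$ if there is none. This assignment violates some clause $C$, so $e_{i,j}\notin E_{C,i,j}$ for all $i,j$. Hence $\Sigma_C=0$ and $f(u)\le-1$.

It remains to count. For each $x=x_{i,j}$ we compute $[3mx-\ell]_+$ for $\ell=0,\dots,3m$, with two gates each. These rectifiers have weight at most $3mW_x+3m\le6mW_x$. The function $Z(x)$, and any sum of distinct $B_e(x)$, is a combination of them whose coefficients have absolute sum at most $4m$. With $w=24m^2$, induction shows that $x_{i,j}$ has weight at most $w^{j-1}$ and depth $3(j-1)$. Each $1-\Sigma_C$ is one combination gate, of weight at most $1+kdw^d$ and depth at most $3d$. Therefore $f$ has depth at most $3d+2$ and weight at most
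\[
1+2c(1+kdw^d)\le5ckd\,w^d .
\]
Since $w^d=24^d4^{n/k}$, the lemma follows.
\end{proof}

\begin{remark}
Take $k=b=1$ and the clauses $y_j\vee\neg y_j$ for $j=1,\dots,n$. On $\{f>0\}$ every $\Sigma_C$ is positive, so the digits read from $u$ are locally constant there. All $2^n$ digit strings occur. By Theorem~\ref{thm:universal} with $H=1$, an MDP with $O(n)$ states can therefore have an alignment set made of at least $2^n$ separate intervals.
\end{remark}

For a nonempty set $\cR\subseteq\mathbb{Q}$ and $k\ge1$, let $\mathrm{Align}(\cR,k)$ be the following problem. The input is an MDP that satisfies Assumption~\ref{as:acyclic}, has $k$ terminal states, and has all rewards in $\cR$. The question is whether $\Omega\ne\emptyset$.

\begin{theorem}[classification]
\label{thm:dichotomy}
For every rational $\gamma\in(0,1)$, the following statements hold.

(1) $\mathrm{Align}(\cR,k)$ is in P if $\cR=\{0\}$, or if $|\cR|=1$ and $k=1$.

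(2) In every other case it is NP-complete, even with at most two actions per state. If $|\cR|\ge2$, this remains true when all transitions but one have the same reward.

(3) Restricted to deterministic MDPs, it is in P for all $\cR$ and $k$.
\end{theorem}

\begin{proof}
Let $\mathcal{G}$ assign a nonempty set of actions to each non-terminal state. Call $\mathcal{G}$ safe if every policy confined to $\mathcal{G}$ has total return $V^*(s_0)$. Safety can be checked in polynomial time, by minimizing the total return over such policies with backward induction. Let $\mathcal{G}_v$ consist of the greedy actions for $v$. Then $v\in\Omega$ if and only if $\mathcal{G}_v$ is safe.

(1) If $\cR=\{0\}$, every policy maximizes the total return. If $\cR=\{r_C\}$ with $r_C\ne0$ and $k=1$, Theorem~\ref{thm:sets}(2) shows that a nonempty $\Omega$ contains the point $u=1$ or the point $u=-1$. We test both.

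(2) For membership in NP, guess $\mathcal{G}$ and check that it is safe. Choose a stationary deterministic policy $\pi$ confined to $\mathcal{G}$, and compute its discounted values as affine functions of $v$. By the Bellman equation, $\mathcal{G}_v=\mathcal{G}$ holds exactly when, for all $s\in S^\circ$,
\[
\begin{aligned}
Q_\gamma^\pi(s,a;v)&=V_\gamma^\pi(s;v)&&\text{for }a\in\mathcal{G}(s),\\
Q_\gamma^\pi(s,a;v)&<V_\gamma^\pi(s;v)&&\text{for }a\notin\mathcal{G}(s).
\end{aligned}
\]
Linear programming decides whether this system has a solution $v$.

For hardness, let $\varphi$ be a CNF formula with $n$ variables. Let $f(u_1)$ be the one-variable circuit of Lemma~\ref{lem:sat} with $b=1$ and $d=n$. It has polynomial size.

If $|\cR|\ge2$, choose $r_C\in\cR\setminus\{0\}$ and $r_E\in\cR\setminus\{r_C\}$. Theorem~\ref{thm:universal} gives an MDP with $\Omega=\{v:f(u_1)>0\}$, which is nonempty if and only if $\varphi$ is satisfiable.

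If $\cR=\{r_C\}$ with $r_C\ne0$ and $k\ge2$, replace the input $1$ of $f$ by $u_2$. This gives a homogeneous circuit $F$. For $u_2>0$ we have $F(u)=u_2f(u_1/u_2)$. For $u_2\le0$, formula \eqref{eq:f} gives $F(u)\le u_2\le0$. So $F$ takes a positive value if and only if $\varphi$ is satisfiable. Theorem~\ref{thm:universal} realizes $F$ with constant reward.

(3) Group the trajectories from $s_0$ into classes $(i,L)$ by their terminal state $\bot_i$ and their length $L$. For each nonempty class, dynamic programming computes the largest value $g_{i,L}$ of $\sum_t\gamma^tr_t$, and the least total return among the trajectories that attain it. Call the class bad if this total return is below $V^*(s_0)$. Then $v\in\Omega$ if and only if some class $(i,L)$ satisfies
\[
g_{i,L}+\gamma^Lv_i>g_{i',L'}+\gamma^{L'}v_{i'}\quad\text{for all bad }(i',L').
\]
These are at most $k|S|$ linear feasibility problems.
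\end{proof}

\begin{remark}
\label{rem:gap}
For $|\cR|\ge2$ the reduction also rules out approximation. Take $H=3n+2$, so that $L_{\max}\le H+6$. If $\varphi$ is satisfiable, some $v$ makes every $v$-optimal policy lose nothing. If it is not, then for all $v$ every $v$-optimal policy loses
\[
\Lambda\ge\tfrac14(1-\gamma)|r_C|(L_{\max}-6).
\]
So it is NP-hard to tell whether tuning can remove all or none of a loss proportional to $(1-\gamma)L_{\max}$. The instances have many policies of equal total return, but this gap does not depend on exact ties. Changing each reward by at most $\zeta$ moves every total and discounted value by at most $\zeta L_{\max}$, uniformly in $v$. The two cases are separated by $f=1$ and $f\le-1$, so for small $\zeta$ the two losses change by at most $2\zeta L_{\max}$.
\end{remark}

Theorem~\ref{thm:dichotomy} covers rewards in $\{0,1\}$. It also covers unit step costs with separate values for success and failure. The case $\cR=\{1,2\}$ shows that positivity of the rewards does not help once trajectories must terminate, in contrast with \cite[Theorem 2]{yin}.

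Negative rewards remain hard even under the accessibility condition of \cite[Assumption 3]{yin}. That condition asks that some policy can reach a terminal state from some non-terminal state, and that some policy reaches none from any non-terminal state.

\begin{theorem}[negative rewards with cyclic states]
\label{thm:cyclic}
Let $r_C,r_E<0$. Consider finite MDPs with one terminal state that satisfy the accessibility condition, in which one transition has reward $r_E$ and all others have reward $r_C$. It is NP-hard to distinguish between the following cases.

(1) For some $v$, every $v$-optimal policy has $V^\pi(s_0)=V^*(s_0)>-\infty$.

(2) For every $v$, every $v$-optimal policy has $V^\pi(s_0)=-\infty<V^*(s_0)$.
\end{theorem}

\begin{proof}
Let $f$ be the circuit of Lemma~\ref{lem:sat} with $k=b=1$, and build its pairs as in Theorem~\ref{thm:universal}. In place of the prize, add a non-terminal state $s_\infty$ that loops forever. Its total return is $-\infty$ and its discounted value is $r_C/(1-\gamma)$. By \eqref{eq:base}, the discounted values of $o_1$ and $s_\infty$ differ by $\gamma u$.

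Define the actions $a_1,a_2$ at $s_0$ by the mixing construction, applied to the output pair, to $(o_1,s_\infty)$, and to the input pair of type $(0,\alpha u)$. Use the coefficients $1/3$, $\alpha/3$ and $-\gamma/3$, which are admissible because $\alpha<1$. The calculation of discounted values in Lemma~\ref{lem:ops} does not involve total returns, so it still applies. The last two contributions cancel, and the advantage of $a_1$ over $a_2$ is a positive multiple of $f(u)$. The action $a_2$ enters $s_\infty$ with positive probability, and $a_1$ does not.

Finally, give $o_1$ a second action that leads to $s_\infty$. Only $o_1$ moves to the terminal state, so the accessibility condition now holds. The optimal discounted value of $o_1$ becomes $r_C/(1-\gamma)+\gamma[u]_+$. The advantage of $a_1$ therefore becomes a positive multiple of $f([u]_+)$.

By rigidity, all policies that take $a_1$ and terminate at $o_1$ almost surely have the same finite total return. All other policies have total return $-\infty$. If $\varphi$ is satisfiable, choose $u\in(0,1)$ with $f(u)=1$. Then $a_1$ and termination are the only greedy actions at $s_0$ and $o_1$, so case (1) holds. Otherwise $a_2$ is the only greedy action at $s_0$ for every $v$, so case (2) holds.
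\end{proof}

This is consistent with \cite[Theorem 3]{yin}, which only excludes policies that fail to terminate from every state. It shows that \textbf{no efficiently computable choice of terminal state value can strengthen that guarantee to optimality, or even to a finite total return from the start state, on all instances that admit an aligning value,} unless $\mathrm{P}=\mathrm{NP}$.

\section{Tuning Algorithm Design}
\label{sec:algorithm}

The advantage \eqref{eq:adv} is exponentially small in the instances above, while a learning algorithm optimizes the discounted return only approximately. We therefore ask for terminal state values that leave room for error.

For $\epsilon>0$, call a policy \textbf{$\epsilon$-bad} if $V^\pi(s_0)\le V^*(s_0)-\epsilon$. We assume that such a policy exists, since otherwise there is nothing to tune. The \textbf{alignment margin} is
\[
\mu_\epsilon(v)=V_\gamma^*(s_0;v)-\max_{\pi\ \epsilon\text{-bad}}V_\gamma^\pi(s_0;v)\ \ge0 .
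\]
A policy whose discounted suboptimality is less than $\mu_\epsilon(v)$ loses less than $\epsilon$ in total return. Large values are hard to learn~\cite{yin}, so we fix a bound $M>0$ and let $\mu^*$ be the maximum of $\mu_\epsilon$ over $[-M,M]^k$. The margin is $2$-Lipschitz in the maximum norm. For fixed $k$, a grid of order $(M/\eta)^k$ points thus determines $\mu^*$ to accuracy $\eta$. We show that the square root of this number is the right cost.

Let $x(t,s,a)$ be the probability that a policy takes action $a$ in state $s$ at time $t<|S|$. The vectors $x$ of all policies form a polytope $X$, described by nonnegativity and flow conservation~\cite{puterman}. There are explicit rational vectors $\rho,g$ and a matrix $T$ with
\[
V^\pi(s_0)=\rho^\top x,\qquad V_\gamma^\pi(s_0;v)=g^\top x+v^\top Tx .
\]
Here $(Tx)_i=\mathbb{E}[\gamma^L\mathbf{1}\{s_L=\bot_i\}]\in[0,1]$. The $\epsilon$-bad policies form a nonempty polytope, which we write as $\{x\ge0:Kx\le h\}$. Let $Y$ be the set of triples $(x,v,y)$ with
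\[
x\in X,\quad v\in[-M,M]^k,\quad y\ge0,\quad K^\top y\ge g+T^\top v .
\]
For $z\in\R^k$, define on $Y$
\[
\begin{aligned}
\Phi&=g^\top x+v^\top Tx-h^\top y,\\
\Phi_z&=\Phi-\frac{\|v+MTx-z\|_2^2}{4M}.
\end{aligned}
\]
Following Vavasis~\cite{vavasis}, Algorithm~\ref{alg:tune} places its grid on the $k$ directions in which $\Phi$ fails to be concave.

\begin{algorithm}
\caption{Tuning the Terminal State Values}
\label{alg:tune}
\begin{algorithmic}[1]
\Require an MDP and positive rationals $\epsilon,\eta,M$.
\State $q=\lceil\sqrt{kM/\eta}\,\rceil$.
\State Split $[-M,2M]^k$ into $q^k$ equal cubes.
\For{each cube, with center $z$}
\State Maximize $\Phi_z$ over $Y$.
\EndFor
\State \Return the largest maximum $\hat\mu$ and the component $\hat v$ of its maximizer.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[tuning with a margin]
\label{thm:alg}
Algorithm~\ref{alg:tune} returns $\hat v$ and $\hat\mu$ with
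\[
\mu^*-\eta\le\hat\mu\le\mu_\epsilon(\hat v)\le\mu^* .
\]
Its running time is $\lceil\sqrt{kM/\eta}\,\rceil^k$ times a polynomial in the input length.
\end{theorem}

\begin{proof}
By linear programming duality, for fixed $v$ the least feasible $h^\top y$ is the best discounted value of an $\epsilon$-bad policy. So the maximum of $\Phi$ over $x$ and $y$ is $\mu_\epsilon(v)$. Since $\Phi_z\le\Phi$, each $\Phi_z$ is bounded above on $Y$, and $\hat\mu\le\mu_\epsilon(\hat v)$.

The quadratic part of $\Phi_z$ is
\[
v^\top Tx-\frac{\|v+MTx\|_2^2}{4M}=-\frac{\|v-MTx\|_2^2}{4M},
\]
so $\Phi_z$ is concave. A rational concave quadratic that is bounded above on a nonempty rational polyhedron attains its maximum there, and a maximizer can be computed exactly in polynomial time~\cite{ktk}. This gives the running time.

Now take $(x,v,y)\in Y$ with $\Phi=\mu^*$. The point $v+MTx$ lies in $[-M,2M]^k$, so it is within $3M/(2q)$ of some center $z$ in every coordinate. For this $z$,
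\[
\hat\mu\ge\Phi_z(x,v,y)\ge\mu^*-\frac{9kM}{16q^2}\ge\mu^*-\eta .\qedhere
\]
\end{proof}

The Strong Exponential Time Hypothesis (SETH)~\cite{ip} states that there is no $\delta>0$ such that, for every fixed clause width, satisfiability of CNF formulas in $n$ variables can be decided in time $O(2^{(1-\delta)n})$. Under SETH, even MDPs with almost constant reward allow no smaller exponent.

\begin{theorem}[optimality of the exponent]
\label{thm:seth}
Fix $k\ge1$, a rational $\epsilon>0$, and $M=1+|r_C|/(1-\gamma)$. Assume SETH. For no constants $\delta\in(0,1)$ and $C>0$ can an algorithm distinguish $\mu^*\ge2\eta$ from $\mu^*=0$ in time
\[
O\big(\eta^{-(1-\delta)k/2}\,\ell^{\,C}\big),
\]
where $\ell$ is the input length. This holds even for acyclic MDPs with at most two actions per state, reward $r_E$ on one transition, and reward $r_C$ on all others.
\end{theorem}

\begin{proof}
Suppose that such an algorithm exists. Fix $H$ so that $\Lambda\ge\epsilon$, and let $d$ be a constant chosen below. Given a CNF formula $\varphi$ with $c$ clauses, add fewer than $kd$ unused variables so that $kd$ divides the number $n$ of variables. Apply Lemma~\ref{lem:sat} with $b=n/(kd)$, and then Theorem~\ref{thm:universal}.

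By Theorem~\ref{thm:universal}(2), a policy is $\epsilon$-bad exactly when $\pi(a_2|s_0)\ge\epsilon/\Lambda$. The best such policy acts greedily after the first step. It takes $a_2$ with probability $\epsilon/\Lambda$ if $f(u)>0$, and with probability one otherwise. By \eqref{eq:adv},
\[
\mu_\epsilon(v)=2\eta\,[f(u)]_+,\qquad\text{where }\ \eta=\frac{\epsilon\alpha\gamma^{D+1}}{4\Lambda W}.
\]
Every $u\in(0,1)^k$ corresponds to some $v\in[-M,M]^k$. Hence $\mu^*\ge2\eta$ if $\varphi$ is satisfiable, and $\mu^*=0$ otherwise.

Since $d$ is constant, Lemma~\ref{lem:sat} gives $1/\eta=O(c\,4^{n/k})$. Therefore
\[
\eta^{-(1-\delta)k/2}=O\big(c^{k/2}\,2^{(1-\delta)n}\big).
\]
The construction time, and hence $\ell$, is at most $(2^{n/(kd)}+n+c)^{C_0}$ for large $n$, with a constant $C_0$ that does not depend on $d$. Choose $d$ so that $(C+1)C_0/(kd)\le\delta/2$. We then decide $\varphi$ in time $2^{(1-\delta/2)n}$ times a polynomial in $n$ and $c$. For each fixed clause width, the number of distinct clauses is polynomial in $n$. The time is thus $O(2^{(1-\delta/3)n})$, which contradicts SETH.
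\end{proof}

The trajectories in this reduction have length at most $\max\{3d+2,H\}+6$, which does not grow with $n$. The lower bound therefore does not come from long episodes or from a discount factor that tends to one.

\section{Conclusion and Future Work}

We determined how far alignment by terminal state values extends beyond the cases treated by Yin \textit{et al.} In finite acyclic environments with one terminal state, the problem stays simple if the transitions are deterministic or the reward is constant. With stochastic transitions, one changed reward or a second tunable terminal state makes it NP-complete. With one changed reward, the alignment set can be any finite union of cells. When a margin is required, the best margin can be found to accuracy $\eta$ at cost $\eta^{-k/2}$ up to polynomial factors, and under SETH the exponent cannot be lowered.

These are worst-case results for environments built to compute with their value functions. They do not imply that tuning is hard on standard control tasks. It would be useful to find structural conditions on stochastic dynamics that force the alignment set to be an interval. A second question is the complexity of tuning the terminal state value together with a discount factor that is kept below a stability limit.

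\end{document}
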